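# A Square-Root Barrier for Knapsack and Assignment Problems with Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 0-1 programs with $m$ unknown knapsack constraints on $n$ variables each, where every constraint has a membership oracle that may be called $N$ times. We ask how much objective value this budget costs. For the generalized assignment problem with values in $[0,1]$, which is the knapsack problem when $m=1$, we prove that the best worst-case additive error is $\Theta(m\sqrt{n/\log N})$, provided that $N\ge n^9$ and $m$ is at most a small constant times $\sqrt{n/\log N}$. The lower bound holds for randomized algorithms, unit values and nearly equal weights. The upper bound is deterministic, allows arbitrary weights, and also bounds the primal-dual gap. For the same problems, if all weights are known to be at most $\tau$, then $O(mn\log n)$ calls per oracle certify a relative error of $O(\tau\sqrt n)$. Two examples show that these guarantees can fail with prerequisite constraints, or with heavy items and a small budget. We count oracle calls only, not running time.

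**Keywords:** Combinatorial optimization · Oracle-based optimization · Active learning · Query complexity.

## 1 Introduction

A capacity constraint can often be tested even when its coefficients are not available. Messana, Chen, Lodi and Ceselli [14] formalized this situation as

$$
\mathrm{OPT}=\max\Big\{z(x):=\sum_{i=1}^m\sum_{j=1}^n v_{ij}x_{ij}\ :\ \bar w_i\cdot x_i\le 1\ \ (i\in[m]),\ \ x\in X\Big\}. \tag{1}
$$

The values $v_{ij}$ and the set $X\subseteq\{0,1\}^{m\times n}$ are known. Each weight vector $\bar w_i$ is an unknown member of a known domain $W_i\subseteq[0,1]^n$. Let $X_i$ be the projection of $X$ on the variables $x_i$. We identify its elements with subsets of $[n]$ and write $u(B)=\sum_{j\in B}u_j$. Given $B\in X_i$, oracle $i$ labels $B$ *positive* if $\bar w_i(B)\le1$ and *negative* otherwise. Each oracle may be called $N$ times. Throughout, $n\ge2$ and $\mathbf 0\in X$.

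The framework of [14], called ISEO, alternates between fitting surrogate weights, sampling new points, and optimizing. From the sets $S_i^+$ and $S_i^-$ of positive and negative labels, it computes the dual bound

$$
\begin{aligned}
UB=\max\ \ & z(x)\\
\text{s.t.}\ \ & x\in X,\quad u_i\in W_i,\quad u_i(x_i)\le1, && i\in[m],\\
& u_i(B)\le 1, && B\in S_i^+,\ i\in[m],\\
& u_i(B)\ge 1,\quad B\not\subseteq x_i, && B\in S_i^-,\ i\in[m].
\end{aligned}\tag{2}
$$

The true weights are admissible in (2), so $UB\ge\mathrm{OPT}$. For a feasible solution $\hat x$, we call $\mathrm{OPT}-z(\hat x)$ its *error* and $UB-z(\hat x)$ its *gap*. The algorithms of [14] have no guarantee on either quantity for a given budget, and the authors point to the weakness of the dual bound as a topic for further study.

In this paper, we determine how small these two quantities can be made. Our main case is the Generalized Assignment Problem (GAP), where $X=\{x:\sum_i x_{ij}\le1\text{ for all }j\}$. For $m=1$ this is the Knapsack Problem. Suppose that the values lie in $[0,1]$.

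1. If $N\ge n$ and $m\le\frac1{128}\sqrt{n/\ln N}$, every algorithm has worst-case error $\Omega(m\sqrt{n/\log N})$ (Theorem 1).
2. If $n^9\le N\le 2^n$, a deterministic algorithm has gap $O(m\sqrt{n/\log N})$ for all weights (Theorem 2).
3. If the weights are known to be at most $\tau$, then $O(mn\log n)$ calls per oracle give $z(\hat x)\ge(1-9\tau\sqrt n)\,UB$ (Theorem 3).

For example, on knapsack instances with weights at most $9/n$, a relative error of $O(1/\sqrt n)$ costs only $O(n\log n)$ calls. Improving that order by a large factor $k$, up to a small multiple of $\sqrt n$, costs $e^{\Omega(k^2)}$ calls.

Section 2 reviews related work and states the lower bound. Section 3 presents the algorithms. Section 4 applies the results to the three test problems of [14], and Section 5 concludes. All proofs are in Appendix A.

## 2 Background and Literature Review

### 2.1 Optimization Under Partial Information

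The closest earlier result is Theorem 1 of [14], an $\Omega(n^{1/\epsilon})$ lower bound on the calls that a deterministic algorithm needs for a $(1-\epsilon)$-approximation. Its instances hide a single set of about $1/\epsilon$ items, and an algorithm that misses this set loses one item. The theorem thus leaves room for algorithms that lose only a bounded number of items with polynomially many calls. Our first result excludes this.

**Theorem 1.** *Let $N\ge n$ and $1\le m\le\frac1{128}\sqrt{n/\ln N}$. For every randomized algorithm with at most $N$ calls per oracle, there is a GAP instance with unit values and all weights in $[7m/n,\,9m/n]$ on which, with probability at least $7/8$, the output is infeasible or has error at least*

$$\frac{m}{256}\sqrt{\frac{n}{\ln N}}.$$

A similar square root appears in misspecified linear bandits. There, rewards are within $\varepsilon$ of a linear function in dimension $d$. An algorithm with $N$ queries can be forced to make an error of order $\varepsilon\sqrt{d/\log N}$ [5, 10], while a near-linear number of queries gives error $O(\varepsilon\sqrt d)$ [10]. Our results follow this pattern, and Theorem 3 is modeled on its positive side. However, those results do not apply to (1). Our oracle is exact, it returns one bit, and the output must be exactly feasible. The role of $\varepsilon$ is played by the weight of a single item, which is unknown and can vary over many scales.

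Other recent work on knapsack problems with partial information uses different feedback, such as comparisons for fractional problems [2] or queries for uncertain profits [15].

### 2.2 Active Learning and Approximation of Convex Bodies

Exact learning of halfspaces from membership queries has been studied for small integer weights [1]. We make no such restriction and do not identify the constraint. We do use three classical ideas: cutting at the centroid [7, 11], learning halfspaces from counterexamples by cutting planes [13], and finding counterexamples by querying a test set tailored to the hypothesis [9]. The ellipsoid estimate in Theorem 3 is the standard one for parallel cuts [4].

Our test sets come from approximating a polytope by few of its points. For fixed $k$, Barvinok [3] approximates any symmetric convex body within a factor $O(\sqrt{n/k})$ using $O(n^k)$ points. At polynomial budgets this is a factor $\sqrt{\log n}$ short of what we need. For the full cube, the factor $O(\sqrt{n/\log(N/n)})$ follows from results on random $\pm1$ polytopes [6, 12]. Membership queries measure weights only near the capacity, so we need the corresponding statement for slices of the cube with an arbitrary positive normal vector. This is Lemma 2.

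## 3 Interactive Optimization with Centroid Surrogates

We keep the three steps of ISEO and change the separator and the sampling strategy. Let $W_i=[0,\tau]^n$ with $0<\tau\le1$, where $\tau=1$ means that nothing is known in advance. Put $\gamma=\tau/(4n)$. The *relaxed version space* of constraint $i$ is

$$K_i=\{u\in W_i:\ u(B)\le1+\gamma\ \ (B\in S_i^+),\quad u(B)\ge1-\gamma\ \ (B\in S_i^-)\}.$$

It contains $\bar w_i$ and every $u_i$ admissible in (2). The surrogate $a_i$ is the centroid of $K_i$ at the time of its last update. A *mistake* is a negative label on a set with $a_i(B)\le1-\gamma$, or a positive label on a set with $a_i(B)\ge1+\gamma$.

**Algorithm 1.** *Input:* a sampling strategy and a tolerance $\kappa\ge0$.

1. Set $R\leftarrow[m]$.
2. *Separation and sampling.* For each $i\in R$, update $a_i$ and run the sampling strategy on oracle $i$. The strategy may update $a_i$ again, and it always does so after a mistake.
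3. *Optimization.* Let $x$ maximize $z$ over $\{x\in X: a_i(x_i)\le1-\gamma\text{ for all }i\}$.
4. Query each $x_i$, and let $R$ be the set of oracles that answer negatively.
5. If $|R|>\kappa$, go to Step 2. Otherwise replace $x_i$ by $\emptyset$ for all $i\in R$ and return the result $\hat x$.

Every negative answer in Step 4 is a mistake, and mistakes are few.

**Lemma 1.** *At all times, $(\tau/4n^2)^n\le\operatorname{vol}K_i\le\tau^n$. Each oracle produces at most $M=O(n\log n)$ mistakes.*

### 3.1 Slice Sampling Strategy

Here $\tau=1$ and $X_i=\{0,1\}^n$. For a set $P$ and a vector $u$, let $\operatorname{osc}_P(u)=\max_{y,y'\in P}u\cdot(y-y')$.

**Lemma 2.** *Let $J\subseteq[n]$, $a\in(0,\infty)^J$, $0\le t<a(J)$ and $1\le L\le n$. The slice $P=\{y\in[0,1]^J:a\cdot y=t\}$ has a non-empty subset $F$ of size $O(n^2e^{4L}(L+\log n))$ such that*

$$\operatorname{osc}_P(u)\le24\sqrt{n/L}\;\operatorname{osc}_F(u)\qquad\text{for all }u\in\mathbb R^J.$$

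Fix $L$ and one constraint, and drop the index $i$. The centroid lies in the interior of the cube, so we can number the items with $a_1\ge\dots\ge a_n>0$. Let $J_p=\{p+1,\dots,n\}$. Call $p\ge3$ *active* if $a(J_p)>1-\gamma$. In that case $a_p\ge(1-\gamma)/n\ge2\gamma$.

For each active $p$, apply Lemma 2 to $J_p$ at level $t_p=\max\{0,\,1-\gamma-a_p\}$, obtaining $F_p\subseteq P_p$. Every point of $F_p$ is a convex combination of at most $n$ vertices of $P_p$. A vertex has at most one fractional coordinate, and rounding it changes the $a$-weight by at most $a_p$. Hence there is a family $\mathcal B_p$ of at most $2n|F_p|$ subsets of $J_p$ whose convex hull contains $F_p$, with

$$1-\gamma-2a_p\le a(B)\le1-\gamma\qquad(B\in\mathcal B_p).$$

If $t_p=0$, this family is $\{\emptyset\}$. For every active $p$ and every $B\in\mathcal B_p$, the strategy makes two kinds of tests:

- it queries $B$, expecting a positive label;
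- it queries $B\cup Q$ for every three-element set $Q\subseteq[p]$, expecting a negative label.

Since $a(B\cup Q)\ge1-\gamma+a_p\ge1+\gamma$, every unexpected label is a mistake. After a mistake, the strategy updates $a$ and starts again. It stops when a surrogate passes all of its tests.

The tests do not reveal the weights. They show that the uncertainty about a set of light items is at most about $\sqrt{n/L}$ times the weight of any three heavier items. This holds at all scales at once and gives the next statement. Put $h=24\sqrt{n/L}$ and $g=3\lceil h+1\rceil$.

**Lemma 3.** *Suppose that $a$ passes all of its tests. Let $u\in[0,1]^n$ satisfy $u(B)\le1$ on positive labels and $u(B)\ge1$ on negative labels. Then every set $S$ with $u(S)\le1$ has a subset $S'$ with $|S\setminus S'|\le g+1$ and $a(S')\le1-\gamma$.*

Call $X$ *down-closed* if changing a 1 to a 0 never leaves $X$.

**Theorem 2.** *Let $X$ be down-closed, with $X_i=\{0,1\}^n$ for all $i$, and let all values lie in $[0,1]$. For $n^9\le N\le2^n$, there is a deterministic algorithm with at most $N$ calls per oracle that, for arbitrary weights in $[0,1]$, returns a feasible $\hat x$ with*

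$$UB-z(\hat x)=O\big(m\sqrt{n/\log N}\big).$$

### 3.2 Wide Crossing Sampling Strategy

Prior knowledge of a bound $\tau$ allows a much smaller budget and a more general set $X$. Call $X_i$ *accessible* if every non-empty member has an item whose removal gives another member. A *crossing pair* consists of two sets $B$ and $B'=B\cup\{j\}$ in $X_i$ with

$$a_i(B)\le1-\gamma<a_i(B').$$

Its *width* is $\max_{u\in K_i}u(B')-\min_{u\in K_i}u(B')$. As long as some crossing pair has width greater than $7\tau\sqrt n$, the strategy queries both sets of such a pair and updates $a_i$.

Like the closest cutting plane strategy of [14], this rule samples next to the surrogate boundary. It also requires the version space to be wide in the sampled direction.

**Theorem 3.** *Let every $X_i$ be accessible and let $W_i=[0,\tau]^n$. With wide crossing sampling and $\kappa=0$, Algorithm 1 makes $O(mn\log n)$ calls per oracle and returns a feasible $\hat x$ with*

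$$z(\hat x)\ge\max\{z(x):x\in X,\ \bar w_i(x_i)\le1-8\tau\sqrt n\ \text{ for all }i\}.$$

*If $X$ is down-closed and the values are non-negative, then also $z(\hat x)\ge(1-9\tau\sqrt n)\,UB$.*

The capacity margin $8\tau\sqrt n$ is nearly optimal. For $m=1$ and $\tau=9/n$, the proof of Theorem 1 shows that a margin of $\frac{\tau}{144}\sqrt{n/\ln N}$ cannot be guaranteed for any $N$ in the range of that theorem.

## 4 Consequences for the Test Problems

**Generalized Assignment Problem.** Here $X$ is down-closed and $X_i=\{0,1\}^n$, so Theorems 1 and 2 match.

**Corollary 1.** *Let $N\ge n^9$ and $1\le m\le\frac1{128}\sqrt{n/\ln N}$. On GAP instances with values in $[0,1]$, the smallest error that can be guaranteed with $N$ calls per oracle is $\Theta(m\sqrt{n/\log N})$. The same holds for the gap. Allowing randomization and failure probability $1/2$ does not change this order.*

In this range, the dual bound (2) is therefore as good as the primal bound in the worst case, up to a constant factor, once the samples are chosen well.

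**Knapsack Problem.** Take values in $[0,1]$ and $N=n^k$ for a fixed $k\ge9$. Among instances with $\mathrm{OPT}\ge n/10$, which include those of Theorem 1, the best relative error is $\Theta(1/\sqrt{n\log n})$. For near-linear budgets, heavy items make the dual bound much weaker.

**Proposition 1.** *Let $W_1=[0,1]^n$, and let all values and all true weights equal 1, so that $\mathrm{OPT}=1$. After any $N$ labels, $UB\ge n^2/(2N+n)$.*

Without prior knowledge, a gap of $O(\sqrt n)$ thus requires $\Omega(n^{3/2})$ calls. In particular, Theorem 2 does not extend to near-linear budgets.

**College Study Plan Problem.** In this problem from [14], a course may be taken only together with one course from each of its prerequisite sets. If prerequisites are acyclic and there are no corequisites, the known constraints are accessible, and the first part of Theorem 3 applies. No analogue of Theorem 2 holds, even if arbitrary sets may be queried.

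**Proposition 2.** *Let $k=\lceil\log_2(8(N+1))\rceil$ and $n>2k$. For every randomized algorithm with $N\ge1$ calls, there is a study plan instance with $n$ courses of unit value and $\mathrm{OPT}=n-k$ on which, with probability at least $7/8$, the output is infeasible or has value at most $k-1$.*

## 5 Conclusions

For knapsack and generalized assignment, in the range of Corollary 1, a budget of $N$ calls costs $\Theta(\sqrt{n/\log N})$ items per constraint in the worst case. The bounding model of [14] can certify this error. When a bound on the weights is known, a near-linear budget per constraint already gives a capacity margin of $O(\sqrt n)$ times that bound.

We have not tried to optimize the exponent 9, and Proposition 1 shows that it cannot go below $3/2$ for the gap. Our results are asymptotic and do not give efficient implementations. They also do not determine the complexity of $(1-\epsilon)$-approximation on instances whose optimum consists of a few items, which is the regime of the lower bound in [14].

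## Appendix A: Proofs

Besides the inequalities of Bernstein and Chernoff and Turán's theorem, we use two published results.

- **Grünbaum's inequality [7].** A closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
- **The ε-net theorem [8].** For a finitely supported probability distribution on $\mathbb R^n$ and $0<\varepsilon<1/2$, some $O((n/\varepsilon)\log(n/\varepsilon))$ points of the support meet every open halfspace of probability at least $\varepsilon$.

Theorem 1 perturbs equal weights by an amount that no query is likely to notice.

*Proof (Theorem 1).* The hypotheses imply $n\ge2^{14}\ln N$. Put

$$r=\Big\lfloor\frac n{8m}\Big\rfloor,\qquad \eta=\frac{m}{4\sqrt{n\ln N}}.$$

Then $n/(16m)\le r\le n/(4m)-1$, $\eta<1/100$, and

$$\frac{r\eta}2\ge\frac1{128}\sqrt{\frac n{\ln N}}\ge1.\tag{3}$$

Give each item $j$ an independent uniform color $c(j)\in[2m]$, and set

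$$s_{ij}=\mathbf 1[c(j)=i]-\frac1{2m},\qquad \bar w_{ij}=\frac{1-\eta s_{ij}}{r+1/2}.$$

These weights lie in $[7m/n,9m/n]$.

*The answers.* Say that the default label of $B$ is positive if and only if $|B|\le r$. Fix $i$ and a set $A$ with $|A|\le r+1$. The sum $s_i(A)$ has independent centered terms of absolute value at most 1, and its variance is at most $n/(8m^2)$. Let $t=1/(2\eta)=2\sqrt{n\ln N}/m$. The bound on $m$ gives $t\le n/m^2$. By Bernstein's inequality,

$$\Pr[|s_i(A)|\ge t]\le2\exp\Big(-\frac{t^2}{n/(4m^2)+2t/3}\Big)\le2N^{-4}.$$

If $|s_i(A)|<t$, then $|\eta s_i(A)|<1/2$, so $A$ has its default label. A larger set is negative whenever one fixed $(r+1)$-element subset of it is negative. Hence any fixed set has its default label with probability at least $1-2N^{-4}$.

Fix the random bits of the algorithm and run it against the default labels. For each $i$, this determines at most $N$ queries and one output set $\hat x_i$, none of which depends on the colors. Except with probability $2m(N+1)N^{-4}\le1/16$, all of these sets have their default labels. In that case the true run coincides with this run, and a feasible output has value at most $mr$.

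*The optimum.* By Chernoff's bound, every color $i\in[m]$ occurs at least $n/(4m)\ge2r$ times, except with probability $me^{-n/(16m)}\le mN^{-8}\le1/16$. An item of color $i$ weighs at most $(1-\eta/2)/(r+1/2)$ in constraint $i$, so $r+\lfloor r\eta/2\rfloor$ such items fit. The color classes are disjoint, and (3) gives

$$\mathrm{OPT}\ge mr+\frac m{256}\sqrt{\frac n{\ln N}}.$$

Both events hold with probability at least $7/8$. Averaging over the colorings gives the required instance.

For the remark after Theorem 3, take $m=1$. By (3), any $r+1$ items of color 1 weigh at most

$$\Big(1+\frac1{2r}\Big)\Big(1-\frac\eta2\Big)\le1-\frac\eta4=1-\frac{9/n}{144}\sqrt{\frac n{\ln N}},$$

while a feasible output has at most $r$ items. ∎

Lemma 1 is a volume argument.

*Proof (Lemma 1).* The set $K_i$ contains every $u\in W_i$ with $\|u-\bar w_i\|_\infty\le\gamma/n$. These points form a box whose sides have length at least $\gamma/n=\tau/(4n^2)$. This gives the volume bounds.

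A mistake on $B$ adds an inequality that implies $u(B)\ge a_i(B)$ or $u(B)\le a_i(B)$. By Grünbaum's inequality, the volume is then at most $1-1/e$ times its value when $a_i$ was computed. The surrogate is updated between any two mistakes, so there are $O(n\log n)$ of them. ∎

Lemma 2 is proved by approximating an auxiliary unit ball and then projecting it to the slice.

*Proof (Lemma 2).* If $t=0$, take $F=P=\{0\}$. Otherwise let $\rho=\min\{t,a(J)-t\}>0$ and $\lambda=\sqrt{L/n}\le1$. Let $D$ be the unit ball of the norm

$$\|d\|=\max\Big\{\max_j|d_j|,\ \frac1\rho\sum_ja_j|d_j|\Big\}.$$

*Step 1.* We find a non-empty $Z\subseteq D$ of the required size such that

$$\max_{y\in Z}\delta\cdot y\ge\frac\lambda6\max_{d\in D}\delta\cdot d\qquad\text{for all }\delta\in\mathbb R^J.\tag{4}$$

Put

$$b_j=\min\{1,\rho/a_j\},\qquad \alpha_j=a_jb_j/\rho\le1,\qquad p_j=\min\{1,1/(n\alpha_j)\}.$$

Let $\mu$ be the law of a vector $\xi$ with independent coordinates, where $\xi_j$ equals each of $b_j$ and $-b_j$ with probability $p_j/2$, and is 0 otherwise. We have $\|\xi\|\le\max\{1,T\}$, where $T=\sum_j\alpha_j\mathbf 1[\xi_j\ne0]$. Under $\mu$, the mean and the variance of $T$ are both at most 1. Thus $\mathbb E_\mu\|\xi\|^2\le3$.

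Fix $\delta\ne0$. Let $d\in D$ maximize $\delta\cdot d$, with value $\Delta>0$. The numbers $q_j=|d_j|/b_j$ satisfy $q_j\le1$ and $\sum_j\alpha_jq_j\le1$. Define a second law $\nu$ by drawing $\xi$ from $\mu$ and overwriting each $\xi_j$ by $b_j\operatorname{sign}(d_j)$, independently with probability $\lambda q_j$. Then

$$\mathbb E_\nu\,\xi=\lambda d,\qquad \mathbb E_\nu\|\xi\|\le1+\sum_j\alpha_j(p_j+\lambda q_j)\le3.$$

Let $f$ be the density of $\nu$ with respect to $\mu$. Using $1/p_j\le1+n\alpha_j$, we get

$$\mathbb E_\mu f^2=\prod_j\Big(1+\lambda^2q_j^2\Big(\frac2{p_j}-1\Big)\Big)\le\exp\Big(2\lambda^2\sum_jq_j(1+n\alpha_j)\Big)\le e^{4L}.$$

Let $G$ be the event $\delta\cdot\xi>\lambda\Delta\|\xi\|/6$. Since $\delta\cdot\xi\le\Delta\|\xi\|$ always holds,

$$\lambda\Delta=\mathbb E_\nu[\delta\cdot\xi]\le\frac{\lambda\Delta}2+\Delta\,\mathbb E_\nu\big[\|\xi\|\mathbf 1_G\big].$$

The Cauchy–Schwarz inequality now gives

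$$\frac{\lambda^2}4\le\big(\mathbb E_\mu\big[f\,\|\xi\|\mathbf 1_G\big]\big)^2\le e^{4L}\,\mathbb E_\mu\big[\|\xi\|^2\mathbf 1_G\big].$$

Reweight $\mu$ proportionally to $\|\xi\|^2$, and let $\mu'$ be the resulting law of $\xi/\|\xi\|$. It is supported on $D$ and does not depend on $\delta$. We have shown that the open halfspace $\{y:\delta\cdot y>\lambda\Delta/6\}$ has $\mu'$-probability at least

$$\lambda^2e^{-4L}/12\ge e^{-4L}/(12n).$$

The ε-net theorem yields a set $Z$ of size $O(n^2e^{4L}(L+\log n))$ that satisfies (4).

*Step 2.* Define the projection $\pi(d)=d-\frac{a\cdot d}{a(J)}\mathbf 1$. For $y\in Z$ we have $|a\cdot y|\le\rho\le a(J)$, so the subtracted vector has norm at most 1. Hence $k=\pi(y)/2$ lies in $D$ and satisfies $a\cdot k=0$. Its positive and negative parts satisfy $a\cdot k^+=a\cdot k^-\le\rho/2$. It follows that

$$0\le t-a\cdot k^+\le\sum_ja_j(1-|k_j|).$$

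We can therefore choose $c$ with $0\le c_j\le1-|k_j|$ and $a\cdot c=t-a\cdot k^+$. The points $c+k^+$ and $c+k^-$ lie in $P$, and their difference is $\pi(y)/2$. Let $F$ consist of these two points for each $y\in Z$.

For any $y,y'\in P$, we have $|y_j-y'_j|\le\min\{y_j+y'_j,\ 2-y_j-y'_j\}$. Thus $y-y'\in2D$, and $\pi$ fixes $y-y'$. Given $u$, apply (4) to the functional $\delta\cdot d=u\cdot\pi(d)$:

$$\operatorname{osc}_P(u)\le2\max_{d\in D}\delta\cdot d\le\frac{12}\lambda\max_{y\in Z}\delta\cdot y\le\frac{24}\lambda\operatorname{osc}_F(u).\qquad∎$$

Lemma 3 pays for the uncertainty about the light items of a set with its heaviest items.

*Proof (Lemma 3).* If $u(S)=1$, first remove an item of positive $u$-weight. It now suffices to treat the case $u(S)<1$ with at most $g$ removals.

If $|S|\le g$, take $S'=\emptyset$. Otherwise, let $p$ be the $g$-th smallest index in $S$ and put $S'=S\cap J_p$. Suppose that $a(S')>1-\gamma$. Then $p$ is active. Let

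$$\theta=\min\{u(Q):Q\subseteq[p],\ |Q|=3\}.$$

The tests give $1-\theta\le u(B)\le1$ for every $B\in\mathcal B_p$. By convexity, $1-\theta\le u\cdot y\le1$ for every $y\in F_p$. Lemma 2 then gives

$$u\cdot y\ge1-(h+1)\theta\qquad\text{for every }y\in P_p.$$

The indicator vector of $S'$, multiplied by $t_p/a(S')<1$, belongs to $P_p$. Since $u\ge0$, we obtain $u(S')\ge1-(h+1)\theta$.

The set $S\setminus S'$ splits into $\lceil h+1\rceil$ disjoint triples inside $[p]$, so its $u$-weight is at least $(h+1)\theta$. Adding the two bounds gives $u(S)\ge1$, a contradiction. ∎

Theorem 2 follows by counting the calls and applying Lemma 3 to a solution of the bounding model.

*Proof (Theorem 2).* If $n$ is below an absolute constant, return $\mathbf 0$. This suffices because $UB\le mn$ and $\sqrt{n/\ln N}\ge1$. Otherwise, run Algorithm 1 with slice sampling, $\kappa=m/n$ and $L=(\ln N)/100\in[1,n]$.

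One surrogate has $O(n^7e^{4L}(L+\log n))$ tests, and each constraint sees at most $M+1$ surrogates. Each return to Step 2 follows more than $m/n$ mistakes, out of at most $mM$ in total. Step 4 is therefore executed at most $nM+1$ times. The number of calls per oracle is

$$O\big(n^8e^{4L}(L+\log n)\log n\big)=O\big(N^{8/9+1/25}\log^2N\big),$$

which is at most $N$ for large $n$.

The output lies in $X$ because $X$ is down-closed. Each of its parts is empty or labeled positive, so it is feasible.

Let $(x^*,u)$ be optimal for (2) with the final labels. Apply Lemma 3 to each $x_i^*$ and $u_i$. The resulting sets form a solution that is feasible in the last execution of Step 3 and has value at least $UB-m(g+1)$. Step 5 deletes at most $m/n$ parts, each of value at most $n$. Hence

$$UB-z(\hat x)\le m(g+2)=O\big(m\sqrt{n/\log N}\big).\qquad∎$$

Theorem 3 uses two measures of progress: the volume of the version space and the volume of its smallest enclosing ellipsoid.

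*Proof (Theorem 3).* Fix $i$ and drop the index. Consider a queried crossing pair $(B,B')$ of width $\omega>7\tau\sqrt n$. Let $K$ be the version space just before the two queries, so that $a$ is its centroid. There are three cases.

*(a) $B$ is negative.* This is a mistake, so it occurs at most $M$ times.

*(b) $B'$ is positive.* All remaining vectors satisfy $u(B')\le1+\gamma<a(B')+2\gamma$. The body $K$ contains the cones that join its largest section orthogonal to $B'$ to its two extreme points in that direction. Hence, for uniform $u\in K$, the density of $u(B')$ is at most $n/\omega$. By Grünbaum's inequality, the remaining fraction of the volume is at most

$$1-\frac1e+\frac{2\gamma n}{\omega}<\frac34.$$

By Lemma 1, this case occurs $O(n\log n)$ times.

*(c) $B$ is positive and $B'$ is negative.* All remaining vectors satisfy $1-\gamma\le u(B')\le1+\gamma+\tau$, an interval of length at most $2\tau$. On the smallest ellipsoid $E$ containing $K$, the function $u(B')$ ranges over an interval of length at least $\omega$. Choose affine coordinates $y$ in which $E$ is the unit ball and $u(B')$ depends only on $y_1$. The remaining vectors then satisfy $|y_1-c|\le\beta$ for some $c$, where $\beta=2/(7\sqrt n)$. They lie in the ellipsoid

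$$\frac{(y_1-c)^2}{n\beta^2}+\Big(1-\frac1n\Big)\sum_{j\ge2}y_j^2\le1.$$

Its volume relative to $E$ is $\beta\sqrt n\,(1-1/n)^{-(n-1)/2}\le2\sqrt e/7<1/2$. The volume of the smallest enclosing ellipsoid never increases. It starts below $(\tau\sqrt n)^n$ and stays above $(\tau/4n^2)^n$. This case also occurs $O(n\log n)$ times.

Sampling thus takes $O(n\log n)$ calls per oracle over the whole run. Step 4 is executed at most $mM+1$ times. Since $\kappa=0$, the output is feasible and is optimal in the last execution of Step 3.

Put $\sigma=8\tau\sqrt n$. We claim that

$$z(\hat x)\ge z(x)\quad\text{whenever }x\in X,\ u_i\in K_i\text{ and }u_i(x_i)\le1-\sigma\text{ for all }i.\tag{5}$$

Suppose that $a_i(x_i)>1-\gamma$ for some $i$. By accessibility, there is a crossing pair with $B'\subseteq x_i$. When the last sampling phase for $i$ ended, this pair had width at most $7\tau\sqrt n$, and both $a_i$ and $u_i$ belonged to the version space. Therefore

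$$u_i(x_i)\ge u_i(B')>1-\gamma-7\tau\sqrt n>1-\sigma,$$

a contradiction. So $x$ is feasible in Step 3, which proves (5). Taking $u_i=\bar w_i$ gives the first assertion.

For the second assertion, we may assume $\sigma+\tau<1$, since otherwise it is trivial. Let $(x^*,u)$ be optimal for (2). From each $x_i^*$, remove items of positive weight in increasing order of $v_{ij}/u_{ij}$ until the weight is at most $1-\sigma$. If anything is removed, the remaining weight exceeds $1-\sigma-\tau$. As $u_i(x_i^*)\le1$, at most a fraction $\sigma+\tau$ of the weight is removed. By the order of removal, at most the same fraction of the value is removed. The result lies in $X$, and (5) gives

$$z(\hat x)\ge(1-\sigma-\tau)\,UB\ge(1-9\tau\sqrt n)\,UB.\qquad∎$$

Corollary 1 combines Theorems 1 and 2, since the error never exceeds the gap and the bound on $m$ implies $N\le2^n$. Proposition 1 reduces to finding an independent set.

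*Proof (Proposition 1).* Positive sets have at most one item, and negative sets have at least two. Choose a pair of items from each negative set. These pairs form a graph on $[n]$ with at most $N$ edges. By Turán's theorem, it has an independent set $S$ with $|S|\ge n^2/(2N+n)$.

Set $u_j=1/|S|$ on $S$ and $u_j=1$ elsewhere. Every positive set has $u$-weight at most 1. Every negative set has at least two items, one of them outside $S$, so it has $u$-weight greater than 1 and is not contained in $S$. Thus $(S,u)$ is feasible for (2). ∎

Proposition 2 places the hidden-set construction of [14] behind prerequisites.

*Proof (Proposition 2).* Take $k$ disjoint pairs of basic courses. Each of the other $n-2k$ courses has weight 0 and has these $k$ pairs as its prerequisite sets. Let $T$ contain one uniformly random course from each pair, chosen independently. Courses in $T$ weigh $1/k$, and the other basic courses weigh $1/(k-1)$.

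A set is positive exactly when it contains at most $k-1$ basic courses or its basic courses form $T$. Hence $\mathrm{OPT}=n-k$.

Fix the random bits of the algorithm. Run it against the rule that a set is positive exactly when it has at most $k-1$ basic courses. For each of its queries and for its output, this rule is wrong for at most one choice of $T$. So it is correct on all of them with probability at least $1-(N+1)2^{-k}\ge7/8$.

In that case, a feasible output has at most $k-1$ basic courses. It misses one of the pairs, so it contains no other course. Averaging over $T$ completes the proof. ∎
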